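\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\floatstyle{ruled}
\newfloat{algorithm}{t}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\kp}{k^{(p)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\Ex}{E}

\title{Graph Sparsification by $p$-Capacity:\\ Logarithmic Oversampling for Every Fixed Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fung and Harvey, and independently Hariharan and Panigrahi, showed that
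$O(\eps^{-2}\log^2 n)$ rounds of sampling by edge connectivity preserve all cuts of a graph
to within $1\pm\eps$.
We sharpen this theorem and extend it from cuts to the energies $\sum_{ab}u_{ab}|x_a-x_b|^p$.
The role of connectivity is played by the $p$-capacity of an edge,
which is its connectivity for $p=1$ and its effective conductance for $p=2$.
For every fixed $p\ge1$ and every $\eps\in[1/n,1]$, we prove that
$O(\eps^{-2}\log n+\eps^{-p})$ rounds of sampling by $p$-capacity
preserve the energy of every vector, with high probability.
This is tight up to a factor depending on $p$, for small $\eps$ and large $n\ge2\eps^{-p}$.
For $1\le p<2$ the result is special to graphs: on general matrices the same sampling rule
is known to need polynomial oversampling.
The proof rests on a counting theorem that controls vectors of bounded energy at all scales at once.
\end{abstract}

\section{Introduction}

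A simple way to sparsify a graph is to sample its edges independently,
giving a smaller probability and a larger weight to an edge whose endpoints are well connected.
The guarantee depends on how ``well connected'' is measured.
Bencz\'ur and Karger~\cite{BK} used edge strength and preserved all cuts.
Spielman and Srivastava~\cite{SS} used effective conductance and preserved the Laplacian quadratic form.
Both oversample by a factor $O(\eps^{-2}\log n)$ on graphs with $n$ vertices.
Batson, Spielman and Srivastava~\cite{BSS} later obtained $O(n/\eps^2)$ edges
by a method that does not sample.

Edge connectivity is at least as large as both strength and effective conductance,
so it gives smaller sampling probabilities.
Fung and Harvey~\cite[Theorem~1.1]{FH} and Hariharan and Panigrahi~\cite{HP} proved that it
still preserves all cuts if the oversampling factor is $O(\eps^{-2}\log^2n)$; see also~\cite{FHHP}.
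To our knowledge this is the best published bound for sampling by connectivity.

The theorems on connectivity and on effective conductance have the same form.
Each concerns an energy $\sum_{ab}u_{ab}|x_a-x_b|^p$, with $p=1$ or $p=2$,
and each samples an edge according to the largest share of the energy that it can carry.
For general matrices this rule is called \emph{$\ell_p$ sensitivity sampling}.
When $1\le p<2$ and the matrix has $n$ columns, it succeeds with oversampling
about $n^{1-p/2}$, by work of Chen and Derezi\'nski~\cite{CD}.
Woodruff and Yasuda~\cite{WY} and Munteanu and Omlor~\cite{MO} showed that
this polynomial loss cannot be avoided.
For $p>2$, the analysis of~\cite{WY} also oversamples by a polynomial factor.

These results suggest three questions.
\begin{itemize}
\item Do graphs escape the polynomial loss for every $p$, or only for $p=1$ and $p=2$?
\item If they do, is a single logarithm enough?
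\item What is the correct dependence on $\eps$?
\end{itemize}
We answer all three for every fixed $p\ge1$.
The central case is $1<p<2$, where the earlier proofs do not apply:
the energy is neither an average of cut values nor a quadratic form.

\subsection{Notation}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, $m$ edges
and positive integer weights $u_e$.
For $S\subseteq V$, we write $\delta(S)$ for the edges leaving $S$ and $E[S]$ for the edges inside $S$,
and $u(F)$ is the total weight of $F\subseteq E$.
The exponent $p\in[1,\infty)$ is fixed.
The symbol $C_p$ denotes a constant that depends only on $p$ and may change between occurrences.
We write $r_+=\max\{r,0\}$.
Entropy $H$ and mutual information $I$ are measured in nats.

Orient the edges arbitrarily, and for $e=ab$ and $x\in\bR^V$ let $\nabla_ex=x_a-x_b$.
The \emph{energy} of $x$ and the \emph{$p$-capacity} of $e$ are
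\[
\cE(x)=\sum_{f\in E}u_f|\nabla_fx|^p,
\qquad
\kp_e=\min\{\,\cE(x):\nabla_ex=1\,\}.
\]
Thus $k^{(1)}_e$ is the edge connectivity $k_e$ and $k^{(2)}_e$ is the effective conductance $c_e$;
see~\cite{ABPPW}.
Always $\kp_e\ge u_e\ge1$.
These quantities can differ by polynomial factors, as Appendix~\ref{app:gap} shows.

We normalize gradients by the linear map $z:\bR^V\to\bR^E$ with
$z_e(x)=(\kp_e)^{1/p}\,\nabla_ex$.
By the definition of capacity,
\begin{equation}\label{eq:sens}
|z_e(x)|^p\le\cE(x)\qquad\text{for all $e$ and $x$.}
\end{equation}

\subsection{Our results}

We analyze the sampling procedure of Fung and Harvey without change.
It is shown as Algorithm~\ref{alg:sample}.
The energy of its output is $\cE'(x)=\sum_ew_e|\nabla_ex|^p$.

\begin{algorithm}
\textbf{input:} a weighted graph $(G,u)$, numbers $\kappa_e\ge1$, and a number of rounds $\rho$\\
Set $w_e=0$ for all $e\in E$\\
Repeat $\rho$ times\\
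\hspace*{2em}For each $e\in E$, make $u_e$ independent trials with success probability $1/\kappa_e$\\
\hspace*{2em}For each success, add $\kappa_e/\rho$ to $w_e$\\
Return $G'=(V,E')$ with weights $w$, where $E'=\{e:w_e>0\}$
\caption{Independent sampling with parameters $\kappa_e$.}
\label{alg:sample}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $p\in[1,\infty)$ there is a constant $C_p$ with the following property.
Let $1/n\le\eps\le1$, let $1\le\kappa_e\le\kp_e$ for every edge $e$, and let
\[
\rho\;\ge\;C_p\Big(\frac{\log n}{\eps^2}+\frac1{\eps^p}\Big).
\]
Then, with probability at least $1-2\exp(-\eps^2\rho/52)$,
the output of Algorithm~\ref{alg:sample} satisfies
\begin{equation}\label{eq:preserved}
|\cE'(x)-\cE(x)|\le\eps\,\cE(x)\qquad\forall x\in\bR^V
\end{equation}
and
\begin{equation}\label{eq:size}
|E'|\le2\rho\sum_{e\in E}\frac{u_e}{\kappa_e}.
\end{equation}
\end{theorem}

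The proof occupies Sections~\ref{sec:sampling} and~\ref{sec:counting}.
Since $\cE(\one_S)=u(\delta(S))$, the guarantee \eqref{eq:preserved} includes all cuts, whatever $p$ is.
For $p\le2$ the bound on $\rho$ is $O(\eps^{-2}\log n)$.
We do not claim a constant that is uniform in $p$:
ours grows as $p\downarrow1$, as $p\uparrow2$ and as $p\to\infty$,
although $p=1$ and $p=2$ are themselves covered.
The next two corollaries are derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:conn}
Let $1/n\le\eps\le1$ and $\kappa_e=k_e$.
With high probability, $O(\eps^{-2}\log n)$ rounds preserve every cut to within $1\pm\eps$
and produce $O(\eps^{-2}n\log n)$ edges.
\end{corollary}

This removes a factor $\log n$ from the bound of~\cite{FH,HP,FHHP}.

\begin{corollary}\label{cor:p}
Fix $p\ge1$, and let $1/n\le\eps\le1$ and $\kappa_e=\kp_e$.
With high probability, $O(\eps^{-2}\log n+\eps^{-p})$ rounds give \eqref{eq:preserved}
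and produce $O(n(\eps^{-2}\log n+\eps^{-p}))$ edges.
The constants depend on $p$.
\end{corollary}

The case $p=2$ of these statements is known: it is the theorem of~\cite{SS},
combined with a matrix Chernoff bound~\cite{Tropp}.
For $1<p<2$ we replace the oversampling factor $n^{1-p/2}$ of~\cite{CD} by $\log n$.
Munteanu and Omlor~\cite{MO} obtain polylogarithmic oversampling in that range
after adding the $\ell_2$ leverage scores to the probabilities.
In a graph this amounts to sampling by effective conductance,
which may raise the probability of an edge by a polynomial factor.

\paragraph{Counting at all scales.}
The proofs in~\cite{FH,HP} count the ways in which a small cut can meet the edges of
connectivity at least $K$, and they pay $\log n$ for each scale $K$.
Our main tool pays $\log n$ only once, and a constant for each scale.
To state it, define the set of \emph{test vectors}
\[
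\cX=\begin{cases}
\{\,x\in\bR^V:\cE(x)\le1,\ \sum_vx_v=0\,\}&\text{if }p>1,\\[2pt]
\{\,\one_S/\lambda(S):\emptyset\ne S\subsetneq V\,\}&\text{if }p=1,
\end{cases}
\]
where $\lambda(S)$ is the least power of two that is at least $u(\delta(S))$.
In both cases $\cX$ is compact and $\cE\le1$ on $\cX$.
Let $t_j=2^{-j}$.

\begin{theorem}\label{thm:count}
For every $p\in[1,\infty)$ and every integer $J\ge0$ there are finite partitions
$\cA_0,\dots,\cA_J$ of $\cX$, each refining the previous one, with the following properties.
Here $A_j(x)$ denotes the cell of $\cA_j$ that contains $x$.
\begin{enumerate}
\item[(a)] If $A_j(x)=A_j(x')$, then $\|z(x)-z(x')\|_\infty\le t_j$.
\item[(b)] Every random $X\in\cX$ that takes finitely many values satisfies
\[
\sum_{j=0}^Jt_j^p\,H(A_j(X))\;\le\;C_p\,(J+\log n).
\]
\end{enumerate}
\end{theorem}

\subsection{Limits of sampling}

Both terms in our bound on $\rho$ are needed, already for dense unweighted graphs.
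The following is proved in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:lower}
Fix $p\ge1$. Let $0<\eps\le1/200$, and let $N\ge\eps^{-p}$ exceed a suitable absolute constant.
Run Algorithm~\ref{alg:sample} on $K_{N,N}$ with unit weights and $\kappa_e=\kp_e$.
If \eqref{eq:preserved} holds with probability at least $1/2$,
then $\rho\ge(\eps^{-2}\log N+\eps^{-p})/C_p$.
\end{lemma}

\section{Sparsifiers by capacity sampling}\label{sec:sampling}

Here we deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:count}.
The outline, symmetrization followed by chaining, is the standard one
for subspaces of $L_p$~\cite{LT,Tal}.
Theorem~\ref{thm:count}(b) lets us add up the scales without losing a logarithm.

Fix $J=\lceil\log_2(200pn^3)\rceil$ and the partitions given by Theorem~\ref{thm:count}.
We regard their cells as the nodes of a forest, in which the parent of a cell of $\cA_j$
is the cell of $\cA_{j-1}$ containing it.
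Let $Q(A)$ be the closed convex hull of $A$.
The diameter bound in (a) also holds for $Q(A)$.

\subsection{Sums with random signs}

Let $\theta_1,\dots,\theta_M$ be independent uniform signs.
A random variable $Y$ is \emph{$\sigma$-subgaussian} if
$\Ex\exp(rY)\le\exp(r^2\sigma^2/2)$ for all real $r$.
For instance, $\sum_i\theta_ia_i$ is $\|a\|_2$-subgaussian.

\begin{claim}\label{clm:chain}
For each cell $A$, let $Y_A$ be a $\sigma_A$-subgaussian function of the signs.
Suppose that $\sum_j\sigma_{A_j(x)}^2/t_j^p\le B$ for every $x\in\cX$. Then
\[
\Ex\max_{x\in\cX}\sum_{j=0}^J|Y_{A_j(x)}|\le C_p\sqrt{B\log n}.
\]
\end{claim}
\begin{proof}
Let $X=X(\theta)$ attain the maximum.
Fix $j$, put $W=A_j(X)$, and let $P$ be the law of $W$.
A $\sigma$-subgaussian $Y$ satisfies $\Ex\exp(Y^2/4\sigma^2)\le\sqrt2$, where $0/0=0$.
So Jensen's inequality gives
\[
\Ex\Big[\frac{Y_W^2}{4\sigma_W^2}+\ln P(W)\Big]
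\le\ln\sum_{A\in\cA_j}P(A)\,\Ex\exp\Big(\frac{Y_A^2}{4\sigma_A^2}\Big)\le\ln\sqrt2 .
\]
Hence $\Ex[Y_W^2/\sigma_W^2]\le4H(W)+2$, and by Cauchy--Schwarz
$(\Ex|Y_W|)^2\le(4H(W)+2)\Ex\sigma_W^2$.
A second application of Cauchy--Schwarz bounds the sum over $j$ by
\[
\Big(\sum_jt_j^p\big(4H(A_j(X))+2\big)\Big)^{1/2}
\Big(\Ex\sum_j\sigma_{A_j(X)}^2/t_j^p\Big)^{1/2}.
\]
Now use Theorem~\ref{thm:count}(b).
\end{proof}

\begin{lemma}\label{lem:signs}
Let $e_1,\dots,e_M$ be edges, possibly repeated, and let $\alpha_1,\dots,\alpha_M\in[0,1]$.
Write $z_i=z_{e_i}$ and $\Lambda=\max_{x\in\cX}\sum_i\alpha_i|z_i(x)|^p$. Then
\[
\Ex\max_{x\in\cX}\Big|\sum_i\theta_i\alpha_i|z_i(x)|^p\Big|
\le C_p\big(\sqrt{\Lambda\log n}+\Lambda^{1-1/p}\big)+6p\,t_J\sum_i\alpha_i .
\]
\end{lemma}
\begin{proof}
We may assume $\Lambda>0$.
Choose a point $x_A$ in each cell $A\in\cA_j$, and put $v_i(A)=(|z_i(x_A)|-2t_j)_+$.
This is zero for $j=0$, by \eqref{eq:sens}. By (a),
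\begin{equation}\label{eq:v}
(|z_i(x)|-3t_j)_+\le v_i(A)\le(|z_i(x)|-t_j)_+\qquad\text{for }x\in A.
\end{equation}

\paragraph{The case $1\le p<2$.}
For $A\in\cA_j$ with parent $A^-$, let
$Y_A=\sum_i\theta_i\alpha_i(v_i(A)^p-v_i(A^-)^p)$,
and let $\sigma_A$ be the Euclidean norm of the coefficients. For $j=0$ let $Y_A=\sigma_A=0$.
Fix $x$ and write $\zeta_i=|z_i(x)|\le1$.
By \eqref{eq:v}, both $v_i(A_j(x))$ and $v_i(A_{j-1}(x))$ lie in $[\zeta_i-6t_j,\zeta_i]$,
and both vanish unless $t_j<\zeta_i$. Therefore
\[
\sum_j\frac{\sigma_{A_j(x)}^2}{t_j^p}
\le36p^2\sum_i\alpha_i\zeta_i^{2p-2}\sum_{j:\,t_j<\zeta_i}t_j^{2-p}
\le C_p\sum_i\alpha_i\zeta_i^p\le C_p\Lambda .
\]
The sum $\sum_jY_{A_j(x)}$ telescopes to $\sum_i\theta_i\alpha_iv_i(A_J(x))^p$,
and $|\zeta_i^p-v_i(A_J(x))^p|\le3pt_J$.
Claim~\ref{clm:chain} finishes this case.

\paragraph{The case $p\ge2$.}
The inner sum above no longer decays, so we use the partitions only to find
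the order of magnitude of each $z_i(x)$.
Let $T(A)$ be the set of $i$ such that $v_i$ is positive at $A$ and zero at all proper ancestors of $A$.
These sets are disjoint along each branch, and empty for $j=0$.
By (a), applied to $A$ and to its parent,
\begin{equation}\label{eq:order}
t_j\le|z_i(x)|\le6t_j\qquad\text{for }A\in\cA_j,\ i\in T(A),\ x\in Q(A).
\end{equation}
So the numbers $\mu(A)=t_j^p\sum_{i\in T(A)}\alpha_i$ satisfy
\begin{equation}\label{eq:mu}
\sum_j\mu(A_j(x))\le\Lambda\qquad\text{for all }x\in\cX.
\end{equation}

Put $\eta_i(x)=t_j$ if $i\in T(A_j(x))$, and $\eta_i(x)=0$ if there is no such $j$.
In the latter case $|z_i(x)|^p\le|z_i(x)|\le3t_J$.
Let $h_i(x)=|z_i(x)|^p$ if $\eta_i(x)>0$, and $h_i(x)=0$ otherwise.
Since $0\in\cX$ and the signs are symmetric, the quantity in the lemma is at most
\[
2\Ex\sup_x\sum_i\theta_i\alpha_ih_i(x)+6t_J\sum_i\alpha_i .
\]
Let $g_i=(\eta_i^p,\ \eta_i^{p-1}z_i)\in\bR^2$.
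Then $|h_i(x)-h_i(x')|\le C_p\|g_i(x)-g_i(x')\|_2$ by \eqref{eq:order}.
Indeed, if $\eta_i(x)=\eta_i(x')$, the second coordinate gives the bound.
Otherwise one of these two numbers is at most half the other, and the first coordinate gives it.
Maurer's contraction inequality~\cite{Maurer} states that if real functions $f_i$ and vector functions $\varphi_i$
satisfy $|f_i(x)-f_i(x')|\le\|\varphi_i(x)-\varphi_i(x')\|_2$, then
$\Ex\sup_x\sum_i\theta_if_i(x)\le\sqrt2\,\Ex\sup_x\sum_{i,l}\theta_{il}\varphi_i(x)_l$,
with independent signs $\theta_{il}$.
It therefore suffices to bound
\begin{equation}\label{eq:two}
\Ex\sup_x\sum_i\theta_i\alpha_i\eta_i(x)^p
\qquad\text{and}\qquad
\Ex\sup_x\sum_i\theta_i\alpha_i\eta_i(x)^{p-1}z_i(x).
\end{equation}
For the first, apply Claim~\ref{clm:chain} to $Y_A=t_j^p\sum_{i\in T(A)}\theta_i\alpha_i$
with $\sigma_A^2=t_j^p\mu(A)$.
By \eqref{eq:mu} the result is $C_p\sqrt{\Lambda\log n}$.

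For the second, let $q=p/(p-1)\le2$ and $\gamma=\Lambda^{1/q}$.
For $A\in\cA_j$ define
\begin{gather*}
F_A(x)=t_j^{p-1}\sum_{i\in T(A)}\theta_i\alpha_iz_i(x),\qquad
\Phi_A(x)=\sum_{A'\text{ a proper ancestor of }A}F_{A'}(x)-\gamma\,\cE(x),\\
\Delta_A=\max_{Q(A)}(\Phi_A+F_A)-\max_{Q(A)}\Phi_A .
\end{gather*}
The sets $Q(A)$ shrink along a branch, and $\Phi_A\le0$ for $j=0$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_i\theta_i\alpha_i\eta_i(x)^{p-1}z_i(x)=\sum_jF_{A_j(x)}(x)\le\gamma+\sum_j\Delta_{A_j(x)}.
\end{equation}

Fix $A$, and let $\Ex_A$ be the expectation over the signs in $T(A)$ alone.
The concave function $\Phi_A$ does not depend on these signs. Let $x^*$ maximize it on $Q(A)$.
First-order optimality and Claim~\ref{clm:convex} give
$\Phi_A(x)\le\Phi_A(x^*)-\gamma\beta_p\cE(x-x^*)$ on $Q(A)$, for a constant $\beta_p>0$.
With $\|F\|_*=\max\{F(x):\cE(x)\le1\}$, it follows that
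\[
\Delta_A\le F_A(x^*)+\max_{r\ge0}\big(r\|F_A\|_*-\gamma\beta_pr^p\big)
\le F_A(x^*)+C_p\gamma^{1-q}\|F_A\|_*^q .
\]
By \eqref{eq:sens} and the Hahn--Banach theorem,
$z_i(x)=\sum_f\phi_i(f)u_f^{1/p}\nabla_fx$ for some $\phi_i$ with $\|\phi_i\|_q\le1$.
As $q\le2$, all real $a_i$ satisfy $\Ex|\sum\theta_ia_i|^q\le(\sum a_i^2)^{q/2}\le\sum|a_i|^q$.
Using this in each coordinate $f$,
\[
\Ex_A\|F_A\|_*^q\le t_j^p\,\Ex_A\Big\|\sum_{i\in T(A)}\theta_i\alpha_i\phi_i\Big\|_q^q\le\mu(A).
\]
Since $\Ex_AF_A(x^*)=0$, we obtain $\Ex_A\Delta_A\le C_p\gamma^{1-q}\mu(A)$.

By \eqref{eq:order}, flipping $\theta_i$ for one $i\in T(A)$ changes $\Delta_A$ by at most $12\alpha_it_j^p$.
A function of independent variables with such differences $d_i$ is, after centering,
$\frac12\|d\|_2$-subgaussian~\cite{McD}.
So $Y_A=\Delta_A-\Ex_A\Delta_A$ is $\sigma_A$-subgaussian with $\sigma_A^2=36t_j^p\mu(A)$.
By \eqref{eq:mu}, \eqref{eq:tele} and Claim~\ref{clm:chain}, the second quantity in \eqref{eq:two} is at most
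\[
\gamma+C_p\gamma^{1-q}\Lambda+C_p\sqrt{\Lambda\log n}
\;\le\;C_p\big(\Lambda^{1-1/p}+\sqrt{\Lambda\log n}\big).\qedhere
\]
\end{proof}

\subsection{All energies are preserved}

We now prove \eqref{eq:preserved}. Let $Z=\max_{x\in\cX}|\cE'(x)-\cE(x)|$.
The quantity $\rho\,\cE'(x)$ is a sum of independent terms, one for each trial, and its mean is $\rho\,\cE(x)$.
A successful trial of $e$ contributes $\alpha_e|z_e(x)|^p$, where $\alpha_e=\kappa_e/\kp_e\le1$.

By symmetrization~\cite{LT}, $\rho\Ex Z$ is at most twice the expected maximum absolute value
of the same sum with independent random signs.
Condition on the successful trials and apply Lemma~\ref{lem:signs} to them.
We have $\Lambda\le\rho(1+Z)$, and the mean of $\sum_i\alpha_i$ is $\rho\sum_eu_e/\kp_e\le\rho m$. Hence
\[
\Ex Z\le C_p\Big(\sqrt{\frac{\log n}{\rho}}+\rho^{-1/p}\Big)(1+\Ex Z)+12p\,t_Jm .
\]
The last term is at most $\eps/32$, by the choice of $J$ and since $\eps\ge1/n$.
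If the constant in Theorem~\ref{thm:main} is large enough,
the coefficient of $1+\Ex Z$ is also at most $\eps/32$.
As $Z$ is bounded, we conclude that $\Ex Z\le\eps/8$.

To pass to high probability we use Talagrand's inequality in the form of Klein and Rio~\cite{KR}.
Let $W=\sup_s\sum_is_i(\xi_i)$, where the $\xi_i$ are independent, $s$ ranges over a countable family,
and each $s_i(\xi_i)$ has mean zero and lies in $[-1,1]$.
If every sum has variance at most $\nu$, then
\[
\Pr[\,W\ge\Ex W+r\,]\le\exp\Big(-\frac{r^2}{2\nu+4\Ex W+3r}\Big).
\]
We apply this to $W=\rho Z$, using both signs and a countable dense subset of $\cX$.
Before centering, each term lies in $[0,1]$ by \eqref{eq:sens}, and the means sum to at most $\rho$.
So we may take $\nu=\rho$.
With $r=\eps\rho/4$ we get $\Pr[Z>\eps/2]\le\exp(-\eps^2\rho/52)$.

Suppose that $Z\le\eps/2$.
For $p>1$, \eqref{eq:preserved} follows by translating and scaling $x$.
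For $p=1$, every test vector has energy more than $1/2$,
so \eqref{eq:preserved} holds for all indicator vectors.
It extends to all $x$ because $|\nabla_ex|=\int_{\bR}|\nabla_e\one_{\{x>r\}}|\,dr$.

\subsection{The number of edges}

The number of successful trials is at least $|E'|$, and its mean is $\rho\sum_eu_e/\kappa_e$.
This mean is at least $\rho$, since \eqref{eq:sens} gives $\cE(x)\le\cE(x)\sum_eu_e/\kp_e$.
By a Chernoff bound, \eqref{eq:size} fails with probability at most $\exp(-\rho/3)$.
Theorem~\ref{thm:main} follows.

\section{The multiscale counting theorem}\label{sec:counting}

This section proves Theorem~\ref{thm:count}.
We build the partitions in stages $j=0,\dots,J$, starting from $\cA_{-1}=\{\cX\}$.
By the chain rule and the bound $\sum_{l\ge j}t_l^p\le2t_j^p$, property (b) follows from
\begin{equation}\label{eq:goal}
\sum_{j=0}^Jt_j^p\,H\big(A_j(X)\mid A_{j-1}(X)\big)\le C_p(J+\log n).
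\end{equation}

\paragraph{Comparison to cut counting.}
Take $X$ uniform on a set of test vectors whose images under $z$ are pairwise more than $t$ apart in $\ell_\infty$,
where $1/n\le t\le1$.
The last term of (b) alone shows that the set has at most $n^{C_p/t^p}$ elements.
For $p=1$ and $t\approx1/\alpha$, this corresponds to the bound $n^{2\alpha}$ of~\cite{FH,HP}
on the traces of cuts of weight $\alpha K$ on the edges of connectivity at least $K$.
Applying such a bound separately at each scale would give $J\log n$ in (b).

\subsection{A low-rank decomposition}

For $y\in\bR^V$, define the \emph{excess} of $x$ over $y$ by
\[
\Gamma_y(x)=\sum_{f\in E}u_f\big(|\nabla_fx|-|\nabla_fy|\big)_+^p .
\]
The next lemma says that the vectors of small excess are close, on every edge, to a space of low dimension.
For $p>1$, it is the only step in the proof of \eqref{eq:preserved} that relies on the structure of a graph.
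Its proof packs disjointly supported test functions into a metric,
a device familiar from higher-order Cheeger inequalities~\cite{LOT}.

\begin{lemma}\label{lem:rank}
Let $\cE(y)\le1$ and $s>0$.
There are linear maps $L,\psi:\bR^V\to\bR^E$ with $z=L+\psi$ such that $L$ has rank at most $s^{-p}$, and
\[
\Gamma_y(x)<s^p\quad\Longrightarrow\quad\|\psi(x)\|_\infty<8s .
\]
\end{lemma}
\begin{proof}
The set $K=\{x:\Gamma_y(x)\le s^p\}$ is a symmetric convex neighborhood of $0$.
We first find $R\subseteq V$ with $|R|\le s^{-p}$ such that
\begin{equation}\label{eq:pin}
\|z(x)\|_\infty\le8s\qquad\text{for every $x\in K$ that vanishes on $R$.}
\end{equation}

Let $r_e=2s/(\kp_e)^{1/p}$, and start with $R=\emptyset$.
A \emph{violation} is a pair $(x,e)$ such that $x\in K$ vanishes on $R$ and $|\nabla_ex|>4r_e$.
While violations exist, let $(x^i,e_i)$ be one for which $r_i:=r_{e_i}$ is smallest.
Some endpoint $a_i$ of $e_i$ has $|x^i_{a_i}|>2r_i$. Add it to $R$.
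Each step adds a new vertex, so the process stops after some number $N$ of steps, and then \eqref{eq:pin} holds.
The set of violations only shrinks, so $r_1\le\dots\le r_N$.

To bound $N$, assume $N\ge1$ and consider the pseudometric $d(v,w)=\max_i|x^i_v-x^i_w|$.
For $l<i$ the vector $x^i$ vanishes at $a_l$, so
\begin{equation}\label{eq:apart}
d(a_l,a_i)>2r_i\ge r_l+r_i .
\end{equation}
The functions $\varphi_i(v)=(r_i-d(v,a_i))_+$ therefore have disjoint supports.
The endpoints of $e_i$ are more than $4r_i$ apart, so $|\nabla_{e_i}\varphi_i|=r_i$.
By \eqref{eq:sens}, $\cE(\varphi_i)\ge(2s)^p$.

Every edge $f=vw$ satisfies $\sum_i|\nabla_f\varphi_i|\le d(v,w)$.
If at most one term is nonzero, this holds because each $\varphi_i$ is $1$-Lipschitz.
Otherwise $v$ and $w$ lie in the supports of two different functions $\varphi_l$ and $\varphi_i$.
The sum is then $r_l+r_i-d(v,a_l)-d(w,a_i)$, which is at most $d(v,w)$ by \eqref{eq:apart}.
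It follows that $\sum_i|\nabla_f\varphi_i|^p\le d(v,w)^p$. Moreover,
\[
d(v,w)\le|\nabla_fy|+\max_i\big(|\nabla_fx^i|-|\nabla_fy|\big)_+ .
\]
Summing over the edges and using Minkowski's inequality, we find
\[
2sN^{1/p}\le\Big(\sum_i\cE(\varphi_i)\Big)^{1/p}
\le\cE(y)^{1/p}+\Big(\sum_i\Gamma_y(x^i)\Big)^{1/p}\le1+sN^{1/p}.
\]
Thus $N\le s^{-p}$.

Let $\|\cdot\|_K$ be the seminorm with unit ball $K$.
By \eqref{eq:pin}, $|z_e(x)|\le8s\|x\|_K$ on the subspace of vectors that vanish on $R$.
The Hahn--Banach theorem extends $z_e$ from this subspace to a functional $\psi_e$ on $\bR^V$ with the same bound.
Then $L=z-\psi$ vanishes on the subspace, so its rank is at most $|R|$.
Finally, $\Gamma_y(x)<s^p$ implies $\|x\|_K<1$, since $\Gamma_y$ is continuous.
\end{proof}

\subsection{The partitions for $p>1$}

We track the least energy in the convex hull of the current cell.
Progress of this kind underlies Bregman's projection method~\cite{Bregman},
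and it has been used to build chains by Talagrand~\cite{Tal} and van Handel~\cite{vH}.
For $p<2$, convexity alone only shows that correcting an error $t$ gains energy of order $t^2$, whereas we need $t^p$.
Lemma~\ref{lem:rank} repairs this. Errors in $\psi$ do gain order $t^p$,
and the value of $L$ can be recorded with $O(t^{-p})$ bits.

\paragraph{The construction.}
At stage $j$ let $s_j=t_j/32$, and apply the following procedure to each cell $A$ of $\cA_{j-1}$.
Empty parts are discarded.
\begin{enumerate}
\item Let $y$ minimize $\cE$ on $Q(A)$. Take $L$ and $\psi$ from Lemma~\ref{lem:rank} for $y$ and $s_j$.
\item Split $A$ into at most $2m+1$ parts, according to the first pair $(e,\sigma)\in E\times\{\pm1\}$
in a fixed order for which $\sigma\psi_e(x-y)\ge8s_j$, if there is one.
Passing to a part that has such a pair is called a \emph{correction}.
Apply the procedure recursively to each of these parts.
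\item On the remaining part we have $\|\psi(x-y)\|_\infty<t_j/4$.
We also have $\|z(x-y)\|_\infty\le2t_j$, by (a) for stage $j-1$, or by \eqref{eq:sens} if $j=0$.
So $L(x-y)$ lies in the $\ell_\infty$-ball of radius $9t_j/4$ in the range of $L$.
By the usual volume bound, at most $19^{\operatorname{rank}L}$ balls of radius $t_j/4$ cover this ball.
Split the part according to the first of them that contains $L(x-y)$.
The resulting pieces are cells of $\cA_j$.
\end{enumerate}
Two points of one cell differ by at most $t_j/2$ under $\psi$ and by at most $t_j/2$ under $L$.
This gives (a). The next claim shows in particular that the recursion has bounded depth.

\begin{claim}\label{clm:corrections}
Let $N_j(x)$ be the number of corrections that $x$ undergoes at stage $j$.
Then $\sum_js_j^pN_j(x)\le1/\beta_p$, with $\beta_p$ as in Claim~\ref{clm:convex}.
\end{claim}
\begin{proof}
Consider a correction from $A$ to $A'$, with minimizers $y$ and $y'$.
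The closed half-space $\{x:\sigma\psi_e(x-y)\ge8s_j\}$ contains $A'$, so it contains $y'$.
By Lemma~\ref{lem:rank}, $\Gamma_y(y'-y)\ge s_j^p$.
Since $y'\in Q(A)$, the derivative of $\cE$ at $y$ in the direction $y'-y$ is nonnegative.
Applying Claim~\ref{clm:convex} on each edge gives
\[
\cE(y')\ge\cE(y)+\beta_p\Gamma_y(y'-y)\ge\cE(y)+\beta_ps_j^p .
\]
The minimum energy lies in $[0,1]$ and never decreases when a cell is split. The claim follows.
\end{proof}

Give a cell of $\cA_j$ that is reached after $N$ corrections in stage $j$ the mass
$(2m+1)^{-N-1}19^{-s_j^{-p}}$.
Within each cell of $\cA_{j-1}$ these masses sum to at most $1$. By Gibbs' inequality,
\[
H\big(A_j(X)\mid A_{j-1}(X)\big)\le(\Ex N_j(X)+1)\ln(2m+1)+s_j^{-p}\ln19 .
\]
Multiply by $t_j^p=32^ps_j^p$ and sum over $j$.
Claim~\ref{clm:corrections} then gives \eqref{eq:goal}.

\subsection{The partitions for $p=1$}

For $p=1$ the energy is not strictly convex.
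We measure progress instead by the entropy of the events $f\in\delta(S)$,
much as in correlation rounding~\cite{BRS}.

Stage $0$ begins by revealing $\lambda(S)$.
If $f$ is a heaviest edge of $\delta(S)$, then $u_f\le\lambda(S)<2mu_f$.
So $\lambda(S)$ has at most $m(2+\log_2m)$ values, and its entropy is $O(\log n)$.
From now on we condition on its value and divide all weights by it.
Then $u(\delta(S))\le1$, and the coordinates to be approximated are $z_e=k_e\nabla_e\one_S$.

Scan the edges of $\delta(S)$ in order of nonincreasing $k_e$, breaking ties in a fixed way.
Call $e$ a \emph{seed} if some set $B\subseteq V$ with $u(\delta(B))<k_e/4$
contains both endpoints of $e$ and no endpoint of an earlier seed.

\begin{claim}\label{clm:seeds}
The connectivities of the seeds sum to at most $2u(\delta(S))$.
\end{claim}
\begin{proof}
Let $e_1,e_2,\dots$ be the seeds, with sets $B_1,B_2,\dots$.
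The sets $D_i=B_i\setminus\bigcup_{l>i}B_l$ are disjoint, and $D_i$ contains both endpoints of $e_i$.
An edge leaves at most two of the $D_i$, and if it leaves any, then it leaves some $B_l$.
So $\sum_iu(\delta(D_i))\le2\sum_iu(\delta(B_i))\le\frac12\sum_ik_{e_i}$.
The set $S\cap D_i$ separates the endpoints of $e_i$, so
\[
k_{e_i}\le u(\delta(D_i))+u(\delta(S)\cap E[D_i]).
\]
Sum over $i$ and rearrange.
\end{proof}

\paragraph{The construction.}
Stage $j$ has two steps.
\begin{enumerate}
\item Reveal the seeds with $k_e\ge t_j/2$ that are not yet known,
and for each of them reveal which endpoint lies in $S$.
Let $R$ be the set of endpoints of all seeds revealed so far.
\item Let $U$ be the set of vertices $v$ such that every $B\subseteq V\setminus R$ containing $v$
has $u(\delta(B))\ge t_j/8$. Thus $R\subseteq U$. Reveal $S\cap U$.
\end{enumerate}
Two test vectors share a cell of $\cA_j$ if everything revealed up to this point agrees.

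Every $e\in\delta(S)$ with $k_e\ge t_j/2$ has both endpoints in $U$.
This is clear if $e$ is a seed. If it is not, let $B\subseteq V\setminus R$.
If $B$ contains exactly one endpoint of $e$, then $u(\delta(B))\ge k_e$.
If it contains both, then $u(\delta(B))\ge k_e/4$, because all seeds earlier than $e$ have been revealed.
So the cell determines $z_e$ whenever $k_e\ge t_j/2$.
All other edges have $|z_e|<t_j/2$, and (a) follows.

\paragraph{The entropy.}
If step 1 reveals $N_j$ seeds, its conditional entropy is at most $(\Ex N_j+1)\ln(2m+1)$.
By Claim~\ref{clm:seeds}, $\sum_jt_jN_j\le4$. So these steps contribute $O(\log n)$ to \eqref{eq:goal}.

For step 2, condition on a value of everything revealed before it.
Let $\xi_f$ be the indicator of $f\in\delta(S)$, let $\pi_f=\Pr[\xi_f=1]$,
and give each edge the length
\[
\ell_f=I(\xi_f;\,S\cap U)+3\pi_f .
\]

\begin{claim}\label{clm:path}
Let $P$ be a path in $G$ between two vertices of $U$, and let $b$ indicate that $S$ separates them.
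Then $H(b)\le\sum_{f\in P}\ell_f$.
\end{claim}
\begin{proof}
Let $\omega=\Pr[b=1]$, which we may assume is positive, and let $\gamma=\ln(\eu/\omega)$.
Then $H(b)\le\omega\gamma$.
The numbers $\pi'_f=\Pr[\xi_f=1\mid b=1]$ sum to at least $1$ along $P$.
By the variational formula for relative entropy, the divergence of a $\pi'_f$-coin from a $\pi_f$-coin
is at least $\gamma\pi'_f-\ln(1-\pi_f+\pi_f\eu^\gamma)\ge\gamma\pi'_f-\pi_f\eu^\gamma$.
Since $b$ is a function of $S\cap U$,
\[
I(\xi_f;S\cap U)\ge I(\xi_f;b)\ge\omega(\gamma\pi'_f-\pi_f\eu^\gamma)=\omega\gamma\pi'_f-\eu\,\pi_f .
\]
Now sum over $f\in P$.
\end{proof}

If $R$ is empty, then so is $U$, and nothing is revealed.
Otherwise contract $R$ to a root, and regard the root and the vertices of $U\setminus R$ as terminals.
Every cut that separates two terminals has weight at least $t_j/8$.
By Claim~\ref{clm:tree}, the terminals have a spanning tree of length at most
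$(16/t_j)\sum_fu_f\ell_f$ in the shortest-path metric.

Reveal the sides of the terminals along this tree, starting at the root.
By Claim~\ref{clm:path}, the conditional entropy of the side of a terminal is at most its distance to its parent.
(If the shortest path meets the root, stop it at its first vertex in $R$, whose side is known.)
Since $\sum_fu_f\pi_f\le1$, we get
\[
t_j\,H(S\cap U)\le48+16\sum_fu_f\,I(\xi_f;S\cap U).
\]

Average over the conditioning and sum over the stages.
By the chain rule, the information terms for an edge $f$ add up to at most $H(\xi_f)$,
where we now condition on $\lambda(S)$ only.
Let $y_f=u_f\Pr[\xi_f=1]$, so that $\sum_fy_f\le1$.
An edge with $y_f>0$ has $u_f\le1$, and hence
\[
u_fH(\xi_f)\le y_f\ln(\eu/y_f)\le y_f\ln m+1/m .
\]
So the second steps contribute at most $48(J+1)+16(1+\ln m)$ to \eqref{eq:goal}.
The proof of Theorem~\ref{thm:count} is complete.

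\section{Lower bound on the number of rounds}\label{sec:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
All edges of $K_{N,N}$ have the same $p$-capacity $k$, and $3^{1-p}N\le k\le N$.
The upper bound comes from the indicator of an endpoint.
The lower bound comes from the edge itself and $N-1$ disjoint paths of length three.
The number of successful trials at a vertex is binomial, with mean $\mu=\rho N/k\le3^{p-1}\rho$.
It suffices to bound $\mu$ from below.

\paragraph{The term $\eps^{-p}$.}
Suppose that \eqref{eq:preserved} holds.
Let $T$ be the set of neighbors in $G'$ of a fixed vertex $v$, and let $D=|T|\ge1$.
Put $s=D^{-1/p}$, $x=\one_{\{v\}}$ and $x'=s\one_T$.
For any edge weights, $\cE(x)+\cE(x')-\cE(x+x')$ equals the weight between $v$ and $T$
multiplied by $1+s^p-(1-s)^p$, a factor that is at least $s$.
That weight is $D$ in $G$, and at least $(1-\eps)N$ in $G'$.
In $G$ the three energies are $N$, $N$ and at most $2N$. Therefore
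\[
s\big((1-\eps)N-D\big)\le4\eps N .
\]
So either $D>N/4$ or $s\le8\eps$. In both cases $D\ge(8\eps)^{-p}$.
This happens with probability at least $1/2$, so $\mu\ge\frac12(8\eps)^{-p}\ge12$.

\paragraph{The term $\eps^{-2}\log N$.}
We use the reverse Chernoff bound of Klein and Young~\cite{KY}.
Consider a binomial variable with mean $\mu$ and success probability at most $1/2$,
and let $0<\eta\le1/2$ satisfy $\eta^2\mu\ge3$.
Then the variable is at most $(1-\eta)\mu$ with probability at least $\exp(-9\eta^2\mu)$.
Here $k\ge2$, and we take $\eta=\max\{2\eps,\sqrt{3/\mu}\}$.
The cut around a given vertex then violates \eqref{eq:preserved}
with probability at least $\exp(-27-36\eps^2\mu)$.
These events are independent for the $N$ vertices on one side.
Hence $N\exp(-27-36\eps^2\mu)\le\ln2$, and so $\mu\ge(\ln N-27)/(36\eps^2)$.
\end{proof}

\appendix

\section{Comparing $\kp_e$, $k_e$ and $c_e$}\label{app:gap}

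Truncating a vector does not increase its energy,
so the minimum that defines $\kp_e$ is attained with values in $[0,1]$.
Hence $\kp_e$ is nonincreasing in $p$. In particular $c_e\le\kp_e\le k_e$ for $1\le p\le2$.

Both gaps can be polynomial.
Join the endpoints of an edge $e$ by $\ell$ disjoint paths of length $\ell$, with unit weights,
so that $n=\Theta(\ell^2)$. Then $\kp_e=1+\ell^{2-p}$.
For $1<p<2$ we have $c_e=2$, $\kp_e=\Theta(n^{1-p/2})$ and $k_e=\Theta(\sqrt n)$.

No parameter much larger than $\kp_e$ is usable.
Testing \eqref{eq:preserved} on the vector that attains $\kp_e$ shows that $w_e\le(1+\eps)\kp_e$.
So if $\kappa_e>2\rho\kp_e$, then a single successful trial of $e$ destroys the guarantee.

\section{Consequences of Theorem~\ref{thm:main}}\label{app:cor}

Corollaries~\ref{cor:conn} and~\ref{cor:p} follow from Theorem~\ref{thm:main} and the next lemma.
Its first part is known; see Kalman and Krauthgamer~\cite{KK}.
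The second part adapts the dense-subgraph argument used for edge strengths in~\cite{BK}.

\begin{lemma}
The sum $\sum_eu_e/\kp_e$ is at most $n-1$ for $1\le p\le2$, and at most $C_pn$ for $p>2$.
\end{lemma}
\begin{proof}
For $p\le2$, use $\kp_e\ge c_e$ and Foster's identity $\sum_eu_e/c_e=n-1$.

Let $p>2$. Put $\sigma_f=u_f/\kp_f$ and $D=\sigma(E)/n$. We must show that $D\le C_p$.
Let $\gamma=1/(2p)$, $g(a)=a-a^{1-\gamma}$ and $\omega=2-2^{1-\gamma}>0$.
Take a minimal set $U\subseteq V$ with $|U|\ge2$ and $\sigma(E[U])\ge Dg(|U|)$.
Every nonempty proper subset $B$ of $U$ has $\sigma(E[B])\le Dg(|B|)\le D|B|$.
If $|B|=a\le|U|/2$, then the $\sigma$-weight between $B$ and $U\setminus B$ is therefore at least
\begin{equation}\label{eq:iso}
D\big(a^{1-\gamma}+(|U|-a)^{1-\gamma}-|U|^{1-\gamma}\big)\ge\omega Da^{1-\gamma},
\end{equation}
where the last step uses concavity.

Let $e\in E[U]$ have the least $p$-capacity, and let $x$ attain that capacity.
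Then $\nabla_ex=1$ and $\sum_{f\in E[U]}\sigma_f|\nabla_fx|^p\le\cE(x)/\kp_e=1$.
Sort the values of $x$ on $U$ as $x_1\ge\dots\ge x_{|U|}$, and let $h=\lfloor|U|/2\rfloor+1$.
Fix $1\le a<h$, and put
\[
a'=\min\{2a,h\},\qquad W=\omega Da^{1-\gamma}/2,\qquad\eta=W^{-1/p}.
\]
Call $f\in E[U]$ \emph{short} if $|\nabla_fx|<\eta$.
The other edges of $E[U]$ have total $\sigma$-weight at most $W$.
So by \eqref{eq:iso}, each threshold $r\in[x_{a'}+\eta,x_a)$ is crossed by short edges of weight at least $W$.
All these edges lie among the first $a'-1$ vertices, which span weight at most $2Da$.
Integrating over $r$ gives $(x_a-x_{a'}-\eta)W\le2Da\eta$. Hence
\[
x_a-x_{a'}\le\eta\,(1+4a^\gamma/\omega)\le C_pD^{-1/p}a^{\gamma-(1-\gamma)/p}.
\]
The exponent of $a$ is negative.
Summing over $a=1,2,4,\dots$ yields $x_1-x_h\le C_pD^{-1/p}$.
The same argument for $-x$ bounds $x_{|U|+1-h}-x_{|U|}$, and $|U|+1-h\le h$.
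So $1\le x_1-x_{|U|}\le C_pD^{-1/p}$, as required.
\end{proof}

\section{Two standard facts}

\begin{claim}\label{clm:convex}
For each $p>1$ there is $\beta_p>0$ such that, for all real $a$ and $b$,
\[
|a+b|^p-|a|^p-p|a|^{p-1}\operatorname{sgn}(a)\,b\ \ge\ \beta_p(|b|-|a|)_+^p .
\]
For $p\ge2$ the right side may be replaced by $\beta_p|b|^p$.
\end{claim}
\begin{proof}
By homogeneity and symmetry we may take $b=1$.
The left side is continuous in $a$, and it is positive by strict convexity.
So it is bounded away from zero for $|a|\le2$, which proves the first statement.
If $p\ge2$ and $|a|\ge2$, it is at least $p(p-1)/2$ by Taylor's theorem.
\end{proof}

The second fact is due to Goemans and Bertsimas~\cite{GB}.
We include the proof by growing moats, as in~\cite{GW}.

\begin{claim}\label{clm:tree}
Consider a connected multigraph with weights $u_f$, lengths $\ell_f\ge0$ and a nonempty set of terminals.
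Suppose that every cut separating two terminals has weight at least $K>0$.
Then the terminals have a spanning tree of length at most $(2/K)\sum_fu_f\ell_f$ in the shortest-path metric.
\end{claim}
\begin{proof}
For $r>0$, join two terminals if their distance is at most $2r$, and let $N(r)$ be the number of components.
A minimum spanning tree has length $2\int_0^\infty(N(r)-1)\,dr$.
The closed $r$-neighborhoods of the components are disjoint.
When $N(r)\ge2$, the boundary of each has weight at least $K$.

Consider an edge $f=vw$, and let $d_v$ and $d_w$ be the distances from its endpoints to the nearest terminal.
Put $r^*=(d_v+d_w+\ell_f)/2$, which is at least $\max\{d_v,d_w\}$.
For $r\ge r^*$, both endpoints lie in the same neighborhood.
So the number of boundaries that contain $f$, integrated over $r$, is at most
$(r^*-d_v)+(r^*-d_w)=\ell_f$.
It follows that $K\int_0^\infty(N(r)-1)\,dr\le\sum_fu_f\ell_f$.
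\end{proof}

\end{document}
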